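# Optimal Active Search for Sparse Signals with Region Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A searcher must locate $k$ signals of strength $\mu$ among $n$ locations using noisy aggregate measurements of contiguous regions. Ma, Garnett, and Schneider (2016) proposed the greedy information-gain rule RSI and showed that in 1d it reaches Bayes risk $\epsilon$ after $O((n/\mu^2+k^2)\log(2/\epsilon)\log(n/\epsilon))$ measurements in expectation. We show that the same rule, run on a spatial pyramid in any fixed dimension, needs only
$$O\Big(\frac n{\mu^2}\log\frac2\epsilon+k\log\frac nk\Big)$$
measurements. This also improves on the guarantee for CASS (Malloy and Nowak 2014), which has $\log(k/\epsilon)$ in the first term. A refined upper bound and a lower bound for all adaptive methods show that RSI is optimal up to a constant factor for all $\mu$, all $k\ll n$, and all $n^{-O(1)}\le\epsilon\le1/2$. When RSI chooses among all intervals in 1d, we reduce its sample complexity from $\tilde O(n/\mu^2+k^2)$ to $\tilde O(n/\mu^2+k)$.

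## 1 Introduction

In *active search*, an agent uses its past observations to decide where to look next for a small number of targets. With *region sensing*, it also decides how wide an area to look at. A drone searching for a radiation source can fly high and cover a large area at a low signal-to-noise ratio (SNR), or fly low and inspect a small area reliably.

The *Region Sensing Index* (RSI) of Ma, Garnett, and Schneider (2016) makes both decisions by maximizing the information gain (IG) of the next measurement. It needs no budget or schedule of altitudes, and it has an estimate available at all times. Its guarantee, however, is weaker than that of a carefully scheduled bisection search. At constant risk, the bound for RSI is of order $(n/\mu^2+k^2)\log n$ and applies only in 1d. The bound for the bisection method CASS is of order $(n/\mu^2)\log(2k)+k\log(n/k)$.

We show that the optimal order at constant risk is $n/\mu^2+k\log(n/k)$, and that RSI attains it on a spatial pyramid (Theorems 1 and 2). Pyramids are the regions that Ma, Garnett, and Schneider prescribe in dimension two and higher. In 1d they are the dyadic intervals used by CASS. For example, when $k=\mu^2=n^{0.4}$, the earlier bound for RSI is of order $n^{0.8}\log n$, the bound for CASS is of order $n^{0.6}\log n$, and ours is of order $n^{0.6}$. We also determine the dependence on the risk down to any inverse polynomial in $n$.

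For RSI on all intervals, the exact setting of the earlier theorem, we replace $k^2$ by $k$ (Theorem 3). That bound is optimal up to logarithmic factors.

### 1.1 Related Work

Arias-Castro, Candès, and Davenport (2013) proved that $\Omega(n/\mu^2)$ measurements are necessary even without region constraints. Castro (2014) showed that nearly exact recovery costs a further factor of $\log k$ when the sparsity may be $k-1$, $k$, or $k+1$. Our lower bound borrows the comparison of supports that differ in one point. It applies to approximate recovery with $k$ known exactly.

Malloy and Nowak (2014) introduced CASS, which has the best previous guarantee we know for this problem. It recovers every support exactly with probability $1-\epsilon$ on a fixed budget. This criterion is stronger than Bayes risk, but their bound for partial recovery also contains the factor $\log k$. Wang, Cohen, and Zhao (2021) analyze a random walk on a tree of regions. Their bound for several targets assumes that every level of the tree is informative, which here means $\mu^2=\Omega(n)$.

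Search for a single target under size-dependent noise was studied by Kaspi, Shayevitz, and Javidi (2018), Lalitha, Ronquillo, and Javidi (2018), and Chiu and Javidi (2021). Braun, Pokutta, and Xie (2015) relate information-greedy sensing to bisection. Ghods, Banerjee, and Schneider (2020) extend region sensing to multiple agents.

Two of our tools have a history elsewhere. Log-concavity of heights is known for random surfaces with convex potentials (Sheffield 2005), and we observe that the region sensing posterior is such a surface. Tracking logarithms of posterior quantities in addition to entropy goes back to Burnashev (1976).

## 2 Problem Formulation

Let $\mathcal X$ be a $d$-dimensional grid with $n\ge 2k$ points. The support $S$ is a uniformly random $k$-subset of $\mathcal X$. Measuring a region $A$ with a unit-norm sensing vector returns
$$y=\lambda_A\gamma_A+Z,\qquad \lambda_A=\frac{\mu}{\sqrt{|A|}},\qquad \gamma_A=|S\cap A|,$$
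where $Z\sim\mathcal N(0,1)$ is drawn independently each time. We consider two families of regions.

- **Intervals.** Here $d=1$ and every interval is allowed.
- **Pyramids.** The regions form a tree whose root is $\mathcal X$ and whose leaves are the single points. The children of a region partition it, and each holds between $1/b$ and $2/3$ of its points.

Repeatedly halving all sides longer than one, as evenly as possible, gives a pyramid of boxes with $b=3^d$ on any grid. Listing the points in depth-first order turns every region of a pyramid into an interval.

Let $\pi_t$ be the posterior after $t$ measurements. The posterior risk and the expected number of measurements are
$$\bar\epsilon_t=\min_{|\hat S|=k}\frac1k\,\mathbb E\big[|\hat S\setminus S|\ \big|\ \pi_t\big],\qquad \bar T_\epsilon=\mathbb E\min\{t:\bar\epsilon_t\le\epsilon\}.$$
This is the risk evaluated in Eq. (5) of Ma, Garnett, and Schneider (2016). Counting the full symmetric difference would double it.

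Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $b$ for pyramids and are absolute for intervals.

## 3 Methods

We analyze RSI without modification.

**The inference subroutine.** After observing $y$ on $A$, RSI multiplies the posterior probability of each $S$ by $\exp(-(y-\lambda_A|S\cap A|)^2/2)$ and renormalizes.

**The design subroutine.** Let $I(A)$ be the mutual information between $S$ and a new measurement of $A$ under the current posterior. RSI measures a region that maximizes $I(A)$, breaking ties arbitrarily. We write $G=\max_AI(A)$ for the gain of the step.

## 4 Theoretical Analysis

Our benchmark is
$$T^*=k\log\frac nk+\frac n{\mu^2}\log\Big(2\min\Big\{k,\frac1\epsilon\Big\}\Big)+\frac k{\mu^2}\log\frac2\epsilon .$$
The three terms are the costs of localizing the signals, scanning the space, and confirming the answer. Table 1 compares the results at constant risk.

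**Table 1: Sample complexity for constant $\epsilon$ and $k\ll n$.**

| Algorithm | Regions | Measurements | Source |
|---|---|---|---|
| any | unconstrained | $\Omega(n/\mu^2)$ | Arias-Castro et al. (2013) |
| CASS | dyadic intervals | $O(\frac n{\mu^2}\log 2k+k\log\frac nk)$ | Malloy and Nowak (2014) |
| RSI | intervals | $O((\frac n{\mu^2}+k^2)\log n)$ | Ma et al. (2016) |
| any | intervals or pyramid | $\Omega(\frac n{\mu^2}+k\log\frac nk)$ | Theorem 1 |
| RSI | pyramid, any fixed $d$ | $O(\frac n{\mu^2}+k\log\frac nk)$ | Theorem 2 |
| RSI | intervals | $O((\frac n{\mu^2}+k)\log\frac nk)$ | Theorem 3 |

### 4.1 Baseline Results

**Theorem 1** (Limits of adaptive region sensing). *There are absolute constants $c,C_0>0$ such that the following holds for $n\ge C_0k$ and $0<\epsilon\le1/2$. Suppose a method adaptively measures intervals, or regions of a pyramid, stops at a random time $T$, and returns a $k$-set $\hat S$ with $\mathbb E|\hat S\setminus S|\le k\epsilon$. Then $\mathbb ET\ge cT^*$.*

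The proof is in Appendix A.

### 4.2 Main Results

**Theorem 2** (Sample complexity of RSI on a pyramid). *For all $n\ge2k$, $\mu>0$, and $0<\epsilon\le1$, RSI on a pyramid satisfies*
$$\bar T_\epsilon\le C\Big(T^*+\min\Big\{k,\frac n{\mu^2}\Big\}\log\frac2\epsilon\Big).\tag{1}$$
*In particular, $\bar T_\epsilon\le C\big(\frac n{\mu^2}\log\frac2\epsilon+k\log\frac nk\big)$.*

**Theorem 3** (Sample complexity of RSI on all intervals). *For the same range of parameters, RSI on intervals satisfies*
$$\bar T_\epsilon\le C\Big(\frac n{\mu^2}+k\Big)\log\frac2\epsilon\,\log\frac n{k\epsilon}.\tag{2}$$
*If $\mu\le1$, it also satisfies $\bar T_\epsilon\le CT^*$.*

**Corollary 4** (Optimality). *Fix $\alpha>0$. If $n\ge C_0k$ and $n^{-\alpha}\le\epsilon\le1/2$, then RSI on a pyramid has $\bar T_\epsilon=\Theta(T^*)$, with constants depending only on $b$ and $\alpha$. In 1d it is therefore within a constant factor of the best method that uses arbitrary intervals.*

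*Proof.* If $k\ge\sqrt n$, then $\log(2/\epsilon)=O(\log(2\min\{k,1/\epsilon\}))$. If $k<\sqrt n$, then $\log(2/\epsilon)=O(\log(n/k))$. In both cases the last term of (1) is $O(T^*)$. □

For constant $\epsilon$, the same orders hold with a fixed budget. By Markov's inequality, running RSI with tolerance $\epsilon/2$ for at most $\lceil 2\bar T_{\epsilon/2}/\epsilon\rceil$ steps gives Bayes risk at most $\epsilon$.

### 4.3 Proof Sketch

The earlier analysis allows a region to hold either no signals or all $k$ of them, which costs a factor of $k$ in the IG. This cannot happen, because the posterior law of every count $\gamma_A$ is log-concave (Lemma B.1). It follows that $G\ge ck\bar\epsilon_t/(n/\mu^2+k)$, and an entropy argument gives (2).

The entropy argument loses logarithmic factors, so for (1) we apply it only to steps with a large gain. The other steps are of two kinds.

A *coarse* step measures a region whose SNR $\lambda_A^2$ is below a constant. Since no small block inside the region is a better choice, its uncertainty must be spread across the blocks. A sum of logarithms of block uncertainties then falls by a fixed amount, however small the gain is (Lemma B.6).

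A *fine* step measures a region of high SNR. We show that RSI does this only after the parent region has had a constant expected number of signals (Lemma B.5). A martingale bound leaves $O(k)$ candidate regions at each scale, and each is measured only a few times (Lemma B.8).

Appendix B gives the full proofs.

## 5 Discussions

On a pyramid, greedy maximization of IG is within a constant factor of the best adaptive method in the range of Corollary 4. Two gaps remain. When $\mu$ is large and $\epsilon$ is smaller than every inverse polynomial in $n$, the last term of (1) can dominate $T^*$, and we do not know whether RSI needs it. We also do not know whether the extra logarithms in (2) are needed when RSI may use every interval and $\mu$ is large. Finally, the analysis of fine steps uses exact maximization of the IG, so it does not cover the approximation RSI-A of Ma, Garnett, and Schneider (2016).

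## A Limits of Adaptive Region Sensing

We prove Theorem 1 one term at a time. Assume $\mathbb ET<\infty$. Let $\delta=k/(n-k)$, which is small when $C_0$ is large, and let $H_2$ be the binary entropy.

Let $P_R$ be the law of the transcript $\mathcal D$, including any internal randomness, when the support is $R$. Write $\mathbf x_t$ for the unit sensing vectors. The chain rule gives
$$\mathrm{KL}(P_S\|P_R)=\frac{\mu^2}2\,\mathbb E_S\sum_{t\le T}\langle\mathbf x_t,\mathbf 1_S-\mathbf 1_R\rangle^2 .\tag{A.1}$$
This holds for every set $R$, even if the method fails to stop under $P_R$.

**Part 1: scanning.** Draw $j$ uniformly outside $S$, independently of the run, and let $S^+=S\cup\{j\}$. Given $S^+$, the point $j$ is uniform on $S^+$. By (A.1),
$$I(j;\mathcal D\mid S^+)\le\mathbb E\,\mathrm{KL}(P_S\|P_{S^+})\le\frac{\mu^2\,\mathbb ET}{2(n-k)}.$$
The left side is at least $\mathbb E\log((k+1)\rho(j))$ for any distribution $\rho$ determined by $(S^+,\mathcal D)$. Take
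$$\rho=(1-\delta)\,\mathrm{Unif}(S^+\setminus\hat S)+\delta\,\mathrm{Unif}(S^+).$$
Given $(S,\mathcal D)$, we have $j\notin\hat S$ with probability at least $1-\delta$, and in that case $|S^+\setminus\hat S|=1+|S\setminus\hat S|$. Jensen's inequality yields
$$\frac{\mu^2\,\mathbb ET}{2(n-k)}\ge(1-\delta)\log\frac{k+1}{1+k\epsilon}-H_2(\delta).$$
The fraction inside the logarithm is at least $\max\{\frac43,\frac12\min\{k,1/\epsilon\}\}$. For small $\delta$, this gives the second term of $T^*$.

**Part 2: confirming.** Also draw $i$ uniformly from $S$, and let $R=S^+\setminus\{i\}$. By (A.1), $\mathbb E\,\mathrm{KL}(P_S\|P_R)\le2\mu^2\mathbb ET/k$.

The event $j\notin\hat S$ has probability at least $1-\delta$ when the data come from $S$. It has probability at most $\epsilon$ when they come from $R$, since $R$ is a uniform $k$-set and $j$ is uniform in $R$. Data processing gives
$$2\mu^2\,\mathbb ET/k\ge(1-\delta)\log(1/\epsilon)-H_2(\delta),$$
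which proves the third term.

**Part 3: localizing.** Order the points so that all regions are intervals, and split them into $k$ consecutive blocks of length at most $2n/k$. Let $\Gamma$ record the number of signals in each block, together with their positions in every block that has more than 16.

A given signal shares its block with at most two others in expectation. So $\Gamma$ records at most $k/8$ positions in expectation, and
$$H(\Gamma)\le\log\binom{2k-1}k+\frac k8\log\frac{2n}k\le 2k+\frac k8\log\frac{2n}k .$$
An interval cuts at most two blocks, so given $\Gamma$ its count takes at most 33 values. By the chain rule, $I(S;\hat S)\le H(\Gamma)+\mathbb ET\log33$.

Describing $S\cap\hat S$ and then $S\setminus\hat S$, and using Jensen's inequality, gives $H(S\mid\hat S)\le k\log2+\frac k2\log\frac{2en}k$. Since $H(S)\ge k\log\frac nk$, we obtain
$$\mathbb ET\log33\ge\tfrac38k\log\tfrac nk-5k.$$
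For large $C_0$, this gives the first term. □

## B Theoretical Properties of RSI

We let RSI run forever and suppress the time index. Under the current posterior $\pi$, let $m_A$, $\sigma_A^2$, and $\hat\gamma_A$ be the mean, the variance, and a mode of $\gamma_A$. Define
$$\mathcal E_A=\{\gamma_A\ne\hat\gamma_A\},\qquad q_A=\pi(\mathcal E_A),\qquad p_i=\pi(i\in S),\qquad V=\sum_ip_i(1-p_i),$$
and set $M=n/\mu^2$ and $\nu=\min\{1,\mu^2\}$. For a single point, $q_i=\min\{p_i,1-p_i\}$. Using an independent posterior draw as $\hat S$ gives the first inequality in
$$k\bar\epsilon\le V\le k,\qquad V\le\sum_iq_i\le2V.\tag{B.1}$$

For a pyramid and $1\le a\le n$, let $\mathcal B(a)$ be the set of maximal regions of size at most $a$, which we call *blocks*. They partition $\mathcal X$ and have sizes in $[a/b,a]$. Every region of size at least $a$ is a union of blocks.

We count steps by optional stopping. Suppose a nonnegative supermartingale $\Psi$ falls by at least $\Delta$ in conditional expectation at every step of some type, where the type is known before the observation. Then the expected number of such steps after a stopping time $\tau$, given the past, is at most $\Psi_\tau/\Delta$. Every bounded concave function of the posterior is a supermartingale.

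### B.1 Basic Properties of Counts and Information Gain

**Lemma B.1** (Log-concavity). *After any sequence of measurements, the posterior law of $\gamma_A$ is log-concave for every region $A$.*

*Proof.* Order the points so that all regions are intervals. Encode $S$ by a height vector $h\in\mathbb Z^{n+1}$ with $h_i-h_{i-1}=\mathbf 1\{i\in S\}$, which is unique up to an additive constant. If the measured regions are $(u_t,v_t]$, the posterior weight is
$$W(h)=\mathbf 1\{h_n-h_0=k\}\prod_i\mathbf 1\{h_i-h_{i-1}\in\{0,1\}\}\prod_te^{-(y_t-\lambda_t(h_{v_t}-h_{u_t}))^2/2}.$$
Each factor is a log-concave function of one difference $h_v-h_u$. The corresponding differences for $h\vee h'$ and $h\wedge h'$ lie between those for $h$ and $h'$ and have the same sum. Hence $W(h)W(h')\le W(h\vee h')W(h\wedge h')$.

The four functions theorem (Ahlswede and Daykin 1978) extends this inequality to the total weights of finite sets: $W(X)W(Y)\le W(X\vee Y)W(X\wedge Y)$. For $A=(u,v]$, take
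$$X=\{W>0,\ h_u=1,\ h_v=j\},\qquad Y=\{W>0,\ h_u=0,\ h_v=j+1\}.$$
Then $X\vee Y\subseteq\{h_u=1,h_v=j+1\}$ and $X\wedge Y\subseteq\{h_u=0,h_v=j\}$. Therefore
$$\pi(\gamma_A=j-1)\,\pi(\gamma_A=j+1)\le\pi(\gamma_A=j)^2.$$
The support of $\gamma_A$ has no gaps, because $\pi$ is positive on all $k$-sets. □

In the next two statements we drop the subscript $A$.

**Lemma B.2** (Moments).

(a) *If $q\le1/4$, then $\mathbb E[(\gamma-\hat\gamma)^4;\,|\gamma-\hat\gamma|\ge2]\le Cq^2$.*

(b) *Always, $\mathbb E(\gamma-m)^4\le C\sigma^2(1+\sigma^2)$.*

*Proof.* For $q\le 1/4$ and $j\ge1$, log-concavity gives $\pi(\gamma=\hat\gamma\pm j)\le q(4q/3)^{j-1}$. This proves (a).

Two independent copies of $\gamma$ differ with probability at least $q$, so $\sigma^2\ge q/2$. Thus (b) follows from (a) when $q\le1/4$. Otherwise $\sigma^2\ge1/8$. The tail $j\mapsto\pi(\gamma\ge j)$ of a log-concave law is log-concave. By Chebyshev's inequality, it falls from at least $3/4$ to at most $1/4$ between $\lfloor m-2\sigma\rfloor$ and $\lceil m+2\sigma\rceil$, a distance of at most $10\sigma$. It therefore loses a factor of at least 3 over each further stretch of that length. The lower tail behaves in the same way, so the fourth moment is at most $C\sigma^4$. □

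We will use the standard identity, valid for every real $z$,
$$I=\frac{\lambda^2}2\mathbb E(\gamma-z)^2-\mathrm{KL}\big(\mathrm{law}(y)\,\|\,\mathcal N(\lambda z,1)\big).\tag{B.2}$$

**Proposition B.3** (Bounds on the IG).

(a) *$I\ge q\min\{\lambda^2,1\}/24$.*

(b) *If $q\le1/4$ and $\lambda\ge1$, then $\frac12\lambda^2q\,(1-Cqe^{\lambda^2})\le I\le\frac12\lambda^2q\,(1+Cq)$.*

(c) *If $m'$ is the posterior mean of $\gamma$ after the region is measured, then $\mathbb E|m'-m|\ge cI/(\lambda+\lambda^2)$.*

*Proof.* (a) Proposition 4 of Ma, Garnett, and Schneider (2016) states that, for every $j$,
$$I\ge\tfrac1{12}\min\{\pi(\gamma\ge j),\pi(\gamma<j)\}\min\{\lambda^2,9\}.$$
The probabilities of lying strictly below and strictly above a median are each at most $1/2$, and they sum to at least $q$. So some $j$ makes the first minimum at least $q/2$.

(b) The upper bound follows from (B.2) with $z=\hat\gamma$ and Lemma B.2(a). Mutual information is concave in the input law, so $I$ is at least $\pi(|\gamma-\hat\gamma|\le1)$ times the information under the law conditioned on that event. For the conditioned law, the KL term in (B.2) is at most the $\chi^2$-divergence, which is at most $q^2e^{\lambda^2}$. Hence
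$$I\ge\tfrac12\lambda^2\,\pi(|\gamma-\hat\gamma|=1)-q^2e^{\lambda^2}\ge\tfrac12\lambda^2(q-Cq^2)-q^2e^{\lambda^2}.$$

(c) With $\Phi$ the standard normal cdf,
$$\mathbb E|m'-m|\ge\mathbb E[(m'-m)\,\mathrm{sign}(y-\lambda m)]=\mathbb E\big[(\gamma-m)(2\Phi(\lambda(\gamma-m))-1)\big].$$
The last expression is at least $c\,\mathbb E\min\{\lambda(\gamma-m)^2,|\gamma-m|\}$. By Lemma B.2(b), at least half of the variance comes from $|\gamma-m|\le C(1+\sigma)$. So
$$\mathbb E|m'-m|\ge c\min\{\lambda\sigma^2,\sigma^2,\sigma\}.$$
The claim follows because $I\le\frac12\log(1+\lambda^2\sigma^2)\le\min\{\lambda^2\sigma^2,\lambda\sigma\}$. □

### B.2 The Gain and Size of the Chosen Region

**Lemma B.4** (Minimum gain). *For both region families, $G\ge cV/(M+k)$. If $V\le1/4$, then also $G\ge c\nu V/k$.*

*Proof.* The intervals contain a pyramid with $b=3$, so it suffices to treat pyramids. Let $F=\{i:p_i>1/2\}$, which has at most $2k$ points. Let $a=\min\{n,\max\{1,\mu^2\}\}$, and let $\bar q$ be the largest $q_A$ over regions of size at most $a$. These regions have $\lambda_A^2\ge\nu$, so $G\ge\nu\bar q/24$.

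We claim that $V\le C\bar q\,(n/a+k)$. This is immediate from $V\le k$ if $\bar q\ge1/(4b)$. Otherwise, by a union bound, any such region and all its children take their modes simultaneously with positive probability. Modes therefore add, and $\hat\gamma_B=|B\cap F|$ for $B\in\mathcal B(a)$. By Lemma B.2(a),
$$\sum_{i\in B\setminus F}q_i=m_B-\hat\gamma_B+\sum_{i\in B\cap F}q_i\le C\bar q+|B\cap F|\,\bar q .$$
Summing over the blocks and adding $\sum_{i\in F}q_i\le 2k\bar q$ proves the claim. The first bound follows since $(n/a+k)/\nu\le2(M+k)$.

Now let $V\le1/4$. The integer $k-|F|=\sum_{i\notin F}q_i-\sum_{i\in F}q_i$ has absolute value at most $1/2$, so it is zero. Hence $|F|=k$ and $\sum_{i\in F}q_i\ge V/2$. Some point has $q_i\ge V/(2k)$, and Proposition B.3(a) applies. □

**Lemma B.5** (RSI does not zoom in without evidence). *There are constants $s_0\ge20$ and $0<m_0\le1/4$ with the following property. Let $P$ be a pyramid region with $\lambda_P^2\ge s_0$ and $m_P\le m_0$, and suppose the posterior is invariant under permutations of the points of $P$. Then $I(P)>I(A)$ for every child $A$ of $P$.*

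*Proof.* Write $m=m_P>0$, $s=\lambda_P^2$, $\ell=\log(1/m)$, and $r=|P|/|A|\in[3/2,b]$. Then $m_A=m/r$ and $\lambda_A^2=rs$. Both counts have mode zero. Define
$$Q(m,s)=\mathbb E\log\big(1+me^{s/2+\sqrt sZ}\big).$$

Let $J(m,s)$ be the IG of a Bernoulli$(m)$ count at SNR $s$. Let $R$ be the density of its output relative to $\mathcal N(0,1)$. The KL term in (B.2), with $z=0$, is
$$(1-m)\,\mathbb E[\log R\mid\gamma=0]+m\,\mathbb E[\log R\mid\gamma=1]\le mQ(m,s),$$
because the first expectation is nonpositive. So $J(m,s)\ge m(s/2-Q(m,s))$.

Conditioned on $\gamma_P\le1$, the count is Bernoulli with mean at most $m$. Concavity in the input law and $J(0,s)=0$ give $I(P)\ge\pi(\gamma_P=1)J(m,s)/m$. By Lemma B.2(a) and monotonicity of $J$ in the SNR,
$$I(P)\ge(1-Cm)\,m\,\big(s'/2-Q(m,s')\big)\quad\text{for all }s'\le s.\tag{B.3}$$

**Case 1: $s\ge3\ell/2$.** Take $s'=3\ell/2$. Then $Q(m,s')\le\log2+\sqrt{s'}$, so $I(P)\ge(3/4-o(1))m\ell$ as $m\to0$. A nonnegative integer variable with mean $x\le1$ has entropy at most $x(2+\log(1/x))$, by comparison with the geometric law. Hence $I(A)\le H(\gamma_A)\le(2/3+o(1))m\ell$. This settles the case when $m_0$ is small.

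**Case 2: $s_0\le s<3\ell/2$.** Put $p=m/(4b)$. For small $m_0$, Lemma B.2(a) gives $\pi(\gamma_A=1)\ge2p$ and $\mathbb E\gamma_A^2\le m/r+Cm^2$.

Let $\Lambda$ be the density of $\mathcal N(\lambda_A,1)$ relative to $\mathcal N(0,1)$. The relative density $R_A$ of a measurement of $A$ is at least $1-m+2p\Lambda$. It is thus at least $1+p\Lambda$ wherever $p\Lambda\ge m$. The function $\psi(x)=x\log x-x+1$ is nonnegative, and $\psi(1+x)\ge\frac x2\log(1+x)$ for $x\ge0$. Taking expectations under $\mathcal N(0,1)$, the KL term for $A$ is
$$\mathbb E\psi(R_A)\ge\tfrac12\mathbb E[p\Lambda\log(1+p\Lambda);\,p\Lambda\ge m]\ge\tfrac p2\big(Q(p,rs)-m\big).$$
We now subtract (B.2) for $A$ from (B.3) with $s'=s$. The leading terms $ms/2$ cancel, leaving
$$I(P)-I(A)\ge m\Big(\frac{Q(p,rs)}{8b}-Q(m,s)-Cms\Big).\tag{B.4}$$

Let $f(z)=\log(1+me^{s/2+\sqrt sz})$, so that $Q(m,s)=\mathbb Ef(Z)$. If $s_0\ge4\log(4b)$, then $Q(p,rs)\ge\mathbb Ef(\sqrt rZ)$. The density of $\sqrt rZ$ relative to that of $Z$ is at least $b^{-1/2}e^{z^2/6}$. Fix $z_0>0$ so that this is at least $32b$ for $z\ge z_0$.

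Since $me^{s/2}\le e^{-s/6}$, for large $s_0$ we have $me^{s/2+\sqrt sz}\le1$ for all $z\le z_0+1$. Using $x/2\le\log(1+x)\le x$ on $[0,1]$ and enlarging $s_0$ if necessary,
$$Q(m,s)\ge\tfrac12\Pr(Z\ge z_0+1)\,e^{\sqrt s}f(z_0)\ge2f(z_0).$$
So at least half of $Q(m,s)$ comes from $Z>z_0$, and $Q(p,rs)\ge16b\,Q(m,s)$. Also $Q(m,s)\ge f(0)/2\ge me^{s/2}/4$. The right side of (B.4) is therefore at least $m^2(e^{s/2}/4-Cs)$, which is positive for large $s_0$. □

### B.3 Counting Steps with Small Gain

Let $s_1=bs_0$, and let $g_0>0$ be a sufficiently small constant. A step that measures $A$ is

- *large-gain* if $G>g_0\nu$;
- *coarse* if $G\le g_0\nu$ and $\lambda_A^2<s_1$;
- *fine* if $G\le g_0\nu$ and $\lambda_A^2\ge s_1$.

At a coarse or fine step, Proposition B.3(a) gives
$$q_B\le24G/\nu\le24g_0<1/4\quad\text{for every region $B$ with }\lambda_B^2\ge\nu.\tag{B.5}$$

**Lemma B.6** (Coarse steps). *Consider a pyramid, or intervals with $\mu\le1$, and let $\theta>0$. After any stopping time $\tau$, the conditional expected number of coarse steps with $G\ge\theta$ is at most*
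$$CM\log\Big(1+\frac{V_\tau}{M\theta}\Big)\le\frac{CV_\tau}\theta .$$

*Proof.* Let $a=\max\{1,\mu^2/s_1\}$. If $a>n$, there are no coarse steps. Otherwise use the blocks $\mathcal B(a)$, which are single points in the interval case. Their sizes lie between $c\mu^2/\nu$ and $\mu^2/\nu$. So (B.5) applies to them, and there are at most $CM\nu$ in total. A region $A$ measured at a coarse step is a union of at most $C\nu/\lambda_A^2$ blocks.

Set $\eta=\theta/\nu$ and define
$$U_B^\pm=\min_{z\in\mathbb Z}\mathbb E_\pi\big[2|\gamma_B-z|\pm(\gamma_B-z)\big],\qquad\Psi=\sum_{B,\pm}\log(1+U_B^\pm/\eta).$$
Every summand is concave in $\pi$. Averaging over $z$ distributed as an independent copy of $\gamma_B$ gives $U_B^\pm\le6\sum_{i\in B}p_i(1-p_i)$. By Jensen's inequality,
$$\Psi_\tau\le CM\nu\log\big(1+V_\tau/(M\theta)\big).$$

Consider a coarse step on $A$ with $G\ge\theta$. The minimizers defining $U_B^\pm$ are the upper and lower quartiles of $\gamma_B$, and both equal $\hat\gamma_B$ by (B.5). Lemma B.2(a) then gives $\eta+U_B^\pm\le CG/\nu$.

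Hold $z=\hat\gamma_B$ fixed during the update, which can only overestimate the new $\Psi$. Let $\Delta_B^\pm$ be the resulting changes in the two expectations. They have mean zero, and
$$\sum_{B\subseteq A}(\Delta_B^+-\Delta_B^-)=2(m_A'-m_A).$$
For a positive variable $R$ of mean one, Pinsker's inequality says $-\mathbb E\log R\ge\frac12(\mathbb E|R-1|)^2$. Apply it to $R=1+\Delta_B^\pm/(\eta+U_B^\pm)$. The expected decrease of $\Psi$ is at least
$$\frac{c\nu^2}{G^2}\sum_{B\subseteq A,\,\pm}\big(\mathbb E|\Delta_B^\pm|\big)^2\ \ge\ \frac{c\nu^2}{G^2}\cdot\frac{\lambda_A^2}\nu\big(\mathbb E|m_A'-m_A|\big)^2\ \ge\ c\nu .$$
The first inequality is Cauchy–Schwarz. The second is Proposition B.3(c), with $I(A)=G$ and $\lambda_A^2<s_1$. Optional stopping completes the proof. □

**Lemma B.7** (Contraction at high SNR). *Suppose $A$ is measured, with $\lambda^2=\lambda_A^2\ge20$ and $q_A\le1/4$. Let $B$ be a region and let $\eta>0$. If $\eta$ and $\pi(\mathcal E_B\setminus\mathcal E_A)$ are both at most $e^{-\lambda^2/4}q_B$, then $\log(1+q_B/\eta)$ falls by at least $\lambda^2/16$ in expectation.*

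*Proof.* Let $\pi'$ be the new posterior, and keep the event $\mathcal E_B$ fixed. The variable $R=(\eta+\pi'(\mathcal E_B))/(\eta+q_B)$ has mean one. The new value of $q_B$ is at most $\pi'(\mathcal E_B)$, so the expected decrease is at least $\mathbb E[R-1-\log R]$. This integrand is nonnegative.

With probability at least $1/2$, we have $\gamma_A=\hat\gamma_A$ and $|Z|\le1$. On this event, the likelihood of any other count $\hat\gamma_A+j$ relative to $\hat\gamma_A$ is $e^{j\lambda Z-j^2\lambda^2/2}\le e^{-\lambda^2/4}$. Bayes' rule gives $\pi'(\mathcal E_B)\le\frac83e^{-\lambda^2/4}q_B$, so $R\le4e^{-\lambda^2/4}$. The expected decrease is at least $\frac12(\lambda^2/4-\log4-1)\ge\lambda^2/16$. □

**Lemma B.8** (Fine steps). *On a pyramid, for $0<\theta\le1/2$, the expected number of fine steps with $G\ge\theta$ is at most*
$$C\Big(k\log\frac nk+\min\{k,M\}\log\frac1\theta\Big).$$

*Proof.* Fine steps require $\mu^2\ge s_1$, so we may assume $\nu=1$.

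**Part 1: which regions are measured.** Call a region *open* from the first time its parent $P$ has $m_P>m_0$. The root is open from the start.

A region $A$ with $\lambda_A^2\ge s_1$ is never measured before it opens. Suppose it were, and consider the first time that any region $A'$ strictly inside its parent $P$ is measured. At that time $m_P\le m_0$. Every earlier measurement either contains $P$ or misses it, so the posterior is invariant under permutations of $P$. The parent $P'\subseteq P$ of $A'$ has $m_{P'}\le m_0$ and $\lambda_{P'}^2\ge\lambda_A^2/b\ge s_0$. Lemma B.5 gives $I(P')>I(A')$, contradicting the greedy choice.

Each $m_P$ is a nonnegative martingale starting at $k|P|/n$. By the maximal inequality, $A$ ever opens with probability at most $bk|A|/(m_0n)$. Regions with sizes in $[(3/2)^j,(3/2)^{j+1})$ are pairwise disjoint, so the expected number of them that open is at most $\min\{Ck,\,n(2/3)^j\}$. Summing over $j$,
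$$\mathbb E\,\#\{A\text{ ever open}\}\le Ck\log\frac nk,\qquad \mathbb E\sum_{A\text{ ever open},\ \lambda_A\ge1}\lambda_A^{-2}\le Ck.\tag{B.6}$$

**Part 2: how often each region is measured.** Fix $A$ and $\theta'\in(0,1)$. At a fine step on $A$ with $G\ge\theta'$, Proposition B.3(b) and (B.5) give $q_A\ge\theta'/\lambda_A^2$. So Lemma B.7 applies with $B=A$ and $\eta=\theta'e^{-\lambda_A^2}$. After $A$ opens, the expected number of these steps is at most
$$16\lambda_A^{-2}\log(1+1/\eta)\le C\big(1+\lambda_A^{-2}\log(1/\theta')\big).$$
Taking $\theta'=\theta$ and using (B.6) gives the bound $C(k\log\frac nk+k\log\frac1\theta)$.

Now write $\ell=\log(1/G)$. Taking $\theta'=e^{-8b\lambda_A^2}$ instead shows that the expected number of fine steps with $\ell\le8b\lambda_A^2$ is at most $Ck\log\frac nk$. It remains to bound the other fine steps by $CM\log\frac1\theta$.

**Part 3: steps with $\ell>8b\lambda_A^2$.** Fix a power of two $L$, and consider such a step with $L\le\ell<2L$. Put $a=\max\{1,4b\mu^2/L\}$. Then $|A|\ge a$, so $A$ is a union of blocks $B\in\mathcal B(a)$. These satisfy $\lambda_A^2\le\lambda_B^2\le\ell/4$.

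Let $w_B=|B|/|A|=\lambda_A^2/\lambda_B^2\ge1/\ell$. Since $I(B)\le I(A)$ and $e^{\lambda_B^2}\le G^{-1/4}$, Proposition B.3(b) and (B.5) give
$$q_B\le(1+\kappa)w_Bq_A,\qquad\text{where }\kappa=CG^{3/4}.$$
In particular, $q_A+\sum_{B\subseteq A}q_B<1$. So the modes add, and $\mathcal E_A\subseteq\bigcup_{B\subseteq A}\mathcal E_B$. For each block of $A$, summing over the other blocks $B'$ of $A$,
$$\pi(\mathcal E_B\cap\mathcal E_A)\ge q_A-\sum_{B'\ne B}q_{B'}\ge(1+\kappa)w_Bq_A-\kappa q_A .$$
For small $g_0$, the last two displays and $q_A\ge G/\lambda_A^2$ imply
$$\pi(\mathcal E_B\setminus\mathcal E_A)\le\kappa q_A,\qquad q_B\ge\frac{q_A}{2\ell}\ge\frac G{2\ell^2}.$$

Set $\eta=e^{-4L}\le G^2$. Again for small $g_0$, both $\eta$ and $\kappa q_A$ are at most $G^{1/2}q_B\le e^{-\lambda_A^2/4}q_B$. So Lemma B.7 applies to every block of $A$.

The potential $\sum_{B\in\mathcal B(a)}\log(1+q_B/\eta)$ is at most $CLn/a$. At each step under consideration, it falls in expectation by at least $(|A|/a)\lambda_A^2/16=\mu^2/(16a)$. The expected number of these steps is thus at most $CML$. Summing over powers of two $L\le\log(1/\theta)$ finishes the proof. □

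### B.4 The Proofs of Theorems 2 and 3

By (B.1), we have $V>k\epsilon$ at every step taken before the risk reaches $\epsilon$. For $u>0$, let *stage $u$* run from the first time $V\le u$ until the first time $V\le u/2$.

**The entropy argument: proof of (2).** We use the halving scheme of Ma, Garnett, and Schneider (2016) with the stronger Lemma B.4. Let $u\le k$. At the start of stage $u$, subadditivity of entropy, Jensen's inequality, and (B.1) give
$$H(\pi)\le\sum_iq_i\log(e/q_i)\le2u\log\frac{en}{2u}.$$
Each step of the stage lowers the entropy in expectation by $G\ge cu/(M+k)$. So the expected length of the stage is at most $C(M+k)\log(n/u)$. There are at most $\log_2(2/\epsilon)$ stages $u=k,k/2,\ldots$ with $u>k\epsilon$. Summing over them proves (2). □

**The refined argument: proof of (1).** We count the three types of steps.

*Large-gain steps.* The initial entropy is at most $k\log(en/k)\le n$. So the expected number of these steps is at most
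$$\frac{k\log(en/k)}{g_0\nu}\le C\Big(k\log\frac nk+M\Big).$$

*Fine steps.* By Lemma B.4, we may apply Lemma B.8 with $\theta=ck\epsilon/(M+k)$. Since $k\log(1+M/k)\le M$, their expected number is at most
$$C\Big(k\log\frac nk+M+\min\{k,M\}\log\frac2\epsilon\Big).$$

*Coarse steps.* Let $0<v\le k$. By Lemmas B.4 and B.6, the expected number of coarse steps at which $V>v$, over the whole run, is at most
$$CM\log\Big(1+\frac{Ck(M+k)}{Mv}\Big)\le C\Big(M\log\frac{2k}v+k\Big).\tag{B.7}$$
If $M\le k$, take $v=k\epsilon$. Then (B.7) covers all relevant coarse steps and is within (1).

If $M>k$, take $v=\max\{k\epsilon,1/4\}$, so that (B.7) is at most $CT^*$. Any remaining coarse step has $k\epsilon<V\le1/4$ and lies in one of at most $\log_2(2/\epsilon)$ stages $u=1/4,1/8,\ldots$. In stage $u$, such a step has $G\ge c\nu u/k$ by the second part of Lemma B.4. Applying Lemma B.6 at the start of the stage bounds their expected number by $Ck/\nu$. These stages contribute at most $C(k+k/\mu^2)\log(2/\epsilon)$ in total.

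Adding the three counts proves (1), and hence Theorem 2.

Finally, consider intervals with $\mu\le1$. There are no fine steps, and the other two counts remain valid, so (1) holds. Its last term is at most $(k/\mu^2)\log(2/\epsilon)\le T^*$. This proves the second claim of Theorem 3. □
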